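\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\kc}{\mathsf c}
\newcommand{\kd}{\mathsf d}
\newcommand{\ke}{\mathsf e}
\newcommand{\kh}{\mathsf h}
\newcommand{\kl}{\mathsf l}
\newcommand{\ks}{\mathsf s}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\clip}{clip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Stability Regions of Markovian Priority Networks:\\ A Complete Characterization}
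\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which sets of arrival rate vectors occur as the stability region of a multiclass queueing network with Poisson arrivals, exponential service times, Markovian routing and preemptive static priorities. A set occurs if and only if it is bounded, contains all sufficiently small rate vectors, and is a countable union of closed sets. The transience region can be prescribed at the same time, subject only to the analogous necessary conditions. For instance, there is a network with rational data and one arrival stream that is stable at rate $\lambda\in(1,2)$ exactly when $\lambda$ is rational.

As an application we exhibit a single network, positive recurrent or transient at every arrival rate, for which no Monte Carlo algorithm can decide, even in the limit of unbounded running time, whether a given interval contains a positive measure of unstable rates.
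\end{abstract}

\section{Introduction}

The arrival rates at which a queueing network is positive recurrent form its \emph{stability region}. For a Jackson network this region is the polytope on which every station has load below one. The examples of Lu and Kumar \cite{LK} and Rybko and Stolyar \cite{RS} showed that priorities can make it smaller, and many irregular regions have been found since. Dumas \cite{Dumas} gave a priority network whose stability condition is neither convex nor monotone in the traffic intensities. Feige \cite{Feige} gave an adaptive packet routing network with a disconnected region. Baccelli and Bonald \cite{BB} found fractal behavior under window flow control, and MacPhee et al.\ \cite{MMPP} found a polling system with a thick set of null recurrent parameters. These examples leave open which shapes are possible.

The question matters for anyone who wants to find the region by simulation. Leahu, Mandjes and Oprescu \cite{LMO} ask whether the region of a Markovian multiclass network is open and star-shaped, and compute its boundary when a monotonicity condition guarantees this. Mandjes, Patch and Walton \cite{MPW}, whose paper is our starting point, deliberately assume nothing about the shape. They propose a Monte Carlo test of whether a set of parameters contains a positive measure of unstable ones. Their guarantees require instead a known Lyapunov function with drift bounds that are uniform in the parameter. So one would like to know whether stability regions have any structure that a test could use, and whether a test can work with no such prior knowledge.

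Undecidability results do not answer either question. Gamarnik \cite{Gam} proved that stability is undecidable for constrained random walks. Gamarnik and Katz proved this for deterministic priority networks with finite buffers \cite{GK} and for the Skorokhod problem \cite{GK2}, and Baeumer and Kresin \cite{BK} recently did so for Hawkes processes with inhibition. A Monte Carlo test, however, need only be right eventually, and in that sense even the halting problem can be solved.

We answer both questions for networks with Poisson arrivals, exponential service times, infinite buffers, Markovian routing and preemptive static priorities. Three restrictions are easy to see. Such a network is stable in light traffic. It is transient in very heavy traffic. And its stability and transience regions are disjoint $F_\sigma$ sets, that is, countable unions of closed sets. Our main result, Theorem~\ref{thm:main}, says that \emph{there are no other restrictions}, for any number of arrival streams. It also identifies the regions of networks with rational data. From it we deduce Theorem~\ref{thm:test}: for one fixed network without null recurrent parameters, the testing problem of \cite{MPW}, posed in terms of positive recurrence and transience, has no consistent solution. Individual parameters of that network can be classified by a trivial test, so the passage from parameters to sets of parameters is a real obstacle.

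In particular, stability regions need not be open or star-shaped. This is incompatible with the monotonicity asserted in \cite{LM,LMO}, to the extent that the assertion covers preemptive priorities; see Section~\ref{sec:shape}.

We now describe the construction informally. Exact computation inside a priority network is not available, since routing ignores the state and any server may at any moment run much faster than the others. We therefore let a backlog of $N$ jobs power a temporary computer. While the backlog drains, a small fraction of it keeps a group of stations supplied with work. These stations start empty, measure the arrival rates, and perform of the order of $\log N$ steps of a program. The steps take geometrically increasing times, so that with high probability all of them are accurate. The output decides whether the backlog leaves as a smooth stream or as a single batch. The stream is harmless. The batch holds up new arrivals long enough to create a much larger backlog. Since the computation restarts from scratch with each backlog, errors never have to be repaired. We thus control whether the network contracts or expands on very long ranges of scales, and this suffices to select its recurrence type at every real parameter.

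Several ingredients come from earlier work. The blocking mechanism is that of \cite{LK,RS}, which was combined with counter machines in \cite{GK}. The computing stations behave like a network with unlimited supply of work \cite{Weiss}, or like the inhibitory model of Cottrell \cite{Cot}. Their clock is the expanding spiral of Bernard and El Kharroubi \cite{BE}. Computing with piecewise linear maps goes back to \cite{KCG,SS}, and letting the scale grow in order to outrun Poisson noise is also the mechanism of \cite{BK}. The role of $F_\sigma$ sets in consistent testing was identified by Dembo and Peres \cite{DP}.

Section~\ref{sec:frame} fixes the model and Section~\ref{sec:results} states the results. They are proved in Section~\ref{sec:proofs}, with two technical lemmas deferred to the appendix. Section~\ref{sec:ex} gives examples and Section~\ref{sec:end} lists open questions.

\section{Framework}\label{sec:frame}

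A \emph{priority network} has finitely many job classes. Each class has an infinite buffer and belongs to a single server station. Jobs arrive in $I\ge1$ independent Poisson streams with rates $\lambda=(\lambda_1,\dots,\lambda_I)\in\R_+^I$, where $\R_+=[0,\infty)$. An arriving job picks its first class from a fixed distribution that depends on its stream. Service times are exponential, with class dependent rates in $(0,\infty)$. After service a job changes class or leaves, according to a fixed substochastic matrix of spectral radius less than one. Each server ranks its classes once and for all, and works on the oldest job of the highest ranked nonempty class, with preemption. Only $\lambda$ varies. The network is \emph{rational} if all its other numerical data are rational.

Let $X^{(\lambda)}$ be the queue length process, restricted to the states accessible from the empty state $0$. It is an irreducible continuous time Markov chain with bounded rates. For $\lambda=0$ it has one state and counts as positive recurrent.

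\begin{definition}
The \emph{stability region} of a network is the set of $\lambda\in\R_+^I$ for which $X^{(\lambda)}$ is positive recurrent. Its \emph{transience region} is the set for which $X^{(\lambda)}$ is transient.
\end{definition}

We write $|\cdot|$ for the $\ell^1$ norm and $\|\cdot\|$ for the maximum norm. Let $B_1,B_2,\dots$ be a standard enumeration of the open $\|\cdot\|$-balls with rational center and radius. A subset of $\R_+^I$ is $F_\sigma$ precisely when it has the form
\begin{equation}\label{eq:Fsigma}
\bigcup_{n\ge1}F_n,\qquad F_n=\R_+^I\setminus\bigcup_{m:\,(n,m)\in\mathcal A}B_m,
\end{equation}
for some $\mathcal A\subset\mathbb N^2$. It is \emph{effectively $F_\sigma$} if $\mathcal A$ can be chosen computably enumerable.

\begin{definition}
A pair $(\cS,\cT)$ of subsets of $\R_+^I$ is \emph{admissible} if the two sets are disjoint and $F_\sigma$, and there are $0<\lambda_-<\lambda_+<\infty$ with
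\[
\{\lambda:|\lambda|\le\lambda_-\}\subset\cS,\qquad \{\lambda:|\lambda|\ge\lambda_+\}\subset\cT .
\]
\end{definition}

\section{Main results}\label{sec:results}

\subsection{The possible regions}

\begin{theorem}\label{thm:main}
Let $\cS,\cT\subset\R_+^I$. There is a priority network with stability region $\cS$ and transience region $\cT$ if and only if $(\cS,\cT)$ is admissible. There is a rational such network if and only if, in addition, both sets are effectively $F_\sigma$.
\end{theorem}

Taking $\cT=\{|\lambda|\ge\lambda_+\}$ shows that the stability regions are exactly the bounded $F_\sigma$ neighborhoods of the origin in $\R_+^I$.

\subsection{Tests for instability}

Fix a rational network with one arrival stream. A \emph{test} is an algorithm with access to fair coin flips. It receives an interval $\cL=[\ell,\ell']$ with rational endpoints $0\le\ell<\ell'$ and a budget parameter $n$, halts with probability one, and answers `stable' or `unstable'. It may use the description of the network and run any simulations. It is \emph{consistent} if, for every $\cL$ and all sufficiently large $n$ (depending on $\cL$), the following holds. With probability at least $2/3$ it answers `stable' if $\cL\subset\cS$, and `unstable' if $\cL\cap\cT$ has positive measure.

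\begin{theorem}\label{thm:test}
There is a rational priority network with one arrival stream that has an open transience region, is positive recurrent at every other arrival rate, and admits no consistent test.
\end{theorem}

The next observation shows that the unstable fraction of $\cL$ can nevertheless be estimated without a Lyapunov function. So, in the absence of null recurrence, a known positive lower bound on this fraction in the unstable case makes consistent testing possible.

\begin{proposition}\label{prop:estimate}
Consider any priority network and a set $\cL$ of finite positive measure whose null recurrent parameters have measure zero. Draw $n$ independent uniform parameters from $\cL$ and simulate each independently from the empty state. The fraction of runs that avoid $0$ during $[n,2n]$ converges almost surely to $\operatorname{Leb}(\cL\cap\cT)/\operatorname{Leb}(\cL)$.
\end{proposition}

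\section{Proofs}\label{sec:proofs}

Sections~\ref{sec:code}--\ref{sec:loud} construct and analyze one network, called the \emph{module}. Section~\ref{sec:assemble} proves Theorem~\ref{thm:main} by placing two modules and one extra queue side by side. Section~\ref{sec:tests} treats the results on tests.

Until Section~\ref{sec:assemble}, the parameter lies in $\Delta=\{\lambda\in\R_+^I:|\lambda|\le1\}$, and $\cS,\cT$ are disjoint $F_\sigma$ subsets of $\Delta$. If both are effectively $F_\sigma$ we speak of the \emph{effective case}. All constants that we are free to choose are taken rational.

\subsection{Encoding the two sets}\label{sec:code}

Write $[u]_+=\max\{u,0\}$ and $\clip(u)=[u]_+-[u-1]_+$. A \emph{circuit} is a composition of rational affine maps and coordinatewise maps $[\cdot]_+$. Circuits are globally Lipschitz, and they are closed under sums, maxima and minima.

\begin{lemma}\label{lem:g}
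There are $\omega\in[0,1]$, with $\omega=0$ in the effective case, and a computable sequence of circuits $g_k:[0,1]^{I+1}\to[0,1]$ such that, for every $\lambda\in\Delta$, the sequence $g_k(\lambda,\omega)$ is
\begin{center}
\begin{tabular}{ll}
eventually $1$ if $\lambda\in\cS$, & infinitely often $0$ if $\lambda\notin\cS$,\\
eventually $0$ if $\lambda\in\cT$, & infinitely often $1$ if $\lambda\notin\cT$.
\end{tabular}
\end{center}
\end{lemma}

\begin{proof}
Represent $\cS$ as in \eqref{eq:Fsigma}. Choose bits $b(n,m,k)$ that are nondecreasing in $k$ and converge to the indicator of $(n,m)\in\mathcal A$. Do the same for $\cT$. In the effective case the bits can be taken computable. Otherwise, list them all in a standard order and let twice these bits be the ternary digits of $\omega$. The first bit is then $\clip(3\omega-1)$, and $\omega\mapsto3\omega-2\clip(3\omega-1)$ shifts the digits. In either case each bit is the value at $\omega$ of a circuit that can be computed from its index.

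If $B_m$ has center $c_m$ and radius $\rho_m$, put
\[
d_{n,k}=\max_{m\le k}\min\big\{b(n,m,k),\ \clip\big(k(\rho_m-\|\lambda-c_m\|)\big)\big\},\qquad
s_k=\sum_{n\le k}\min_{n'\le n}d_{n',k}.
\]
The sequence $d_{n,k}$ is nondecreasing in $k$. It vanishes if $\lambda\in F_n$ and is eventually $1$ otherwise. Hence $s_k$ is nondecreasing, eventually constant if $\lambda\in\cS$, and unbounded otherwise. In the last case $s_k-s_{k-1}\ge2^{-k}$ infinitely often. Define $s_k'$ in the same way from $\cT$. The lemma follows with $g_1=0$ and
\[
g_{2k}=\clip\big(g_{2k-1}-2^k(s_k-s_{k-1})\big),\qquad
g_{2k+1}=\clip\big(g_{2k}+2^k(s'_k-s'_{k-1})\big).\qedhere
\]
\end{proof}

The next lemma, proved in the appendix, says that iterating one circuit displays these values in turn, each for a very long time, in spite of geometrically decaying errors.

\begin{lemma}\label{lem:F}
There are a circuit $F:\R^d\times\R^{I+1}\to[0,1]^d$ and positive integers $n_k$ with $n_{k+1}\ge2^{2^{n_k}}$ such that the following holds. If $\pi\in[0,1]^{I+1}$ and
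\begin{equation}\label{eq:pseudo}
\|x(0)\|\le10^{-1},\qquad\|x(n)-F(x(n-1),\pi)\|\le10^{-n-1}\quad(n\ge1),
\end{equation}
then $|x_1(n)-g_k(\pi)|\le2/k$ whenever $n_k\le n<n_{k+1}$.
\end{lemma}

\subsection{A system of queues that computes}\label{sec:cells}

An \emph{inhibitory system} is a Markov chain $(Q_i)$ of finitely many queues, called \emph{cells}, started empty. Cell $i$ loses a job at rate $\mu_i\mathbf 1\{Q_i>0\}$ and gains one at rate
\[
a_i+\gamma_i\cdot\lambda+\sum_k w_{ik}\mathbf 1\{Q_k=0\},
\]
where $\mu_i>0$, $a_i,w_{ik}\ge0$ and $\gamma_i\in\R_+^I$. Let $Z_i(t)=\int_0^t\mathbf 1\{Q_i(s)=0\}\,ds$. One cell $o$ is the output. Given $\eps>0$ and $\lambda$, we call a number $N\ge1$
\begin{align*}
\text{\emph{quiet} if}\quad&\P\big(Z_o(N^2)\le N^{1/4}\big)\ge1-\eps,\\
\text{\emph{loud} if}\quad&\P\big(Z_o(t)\ge\tfrac34t-N^{1/4}\text{ for all }t\le N^2\big)\ge1-\eps.
\end{align*}
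A \emph{window} is an interval $[a,\exp(a^2)]$. It is quiet or loud if all its points are.

\begin{proposition}\label{prop:cells}
For every $\eps>0$ there is an inhibitory system with $\sum_i|\gamma_i|\le\eps$, and with $\mu_i=1$ whenever $\gamma_i\ne0$, such that for every $\lambda\in\Delta$:
\begin{enumerate}[(a)]
\item if $\lambda\in\cS$, then all large $N$ are quiet;
\item if $\lambda\notin\cT$, then there are quiet windows with arbitrarily large $a$;
\item if $\lambda\notin\cS$, then there are loud windows with arbitrarily large $a$;
\item if $\lambda\in\cT$, then all large $N$ are loud.
\end{enumerate}
In the effective case its coefficients are rational.
\end{proposition}

The system consists of a seed, three clock cells, data cells and the output. All cells except the seed have $\mu_i=1$. Such a cell is specified by
\[
U_i(t)=(1-a_i-\gamma_i\cdot\lambda)\,t-\sum_kw_{ik}Z_k(t).
\]
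There is a martingale $\cM_i$, with unit jumps occurring at bounded rate, for which
\begin{equation}\label{eq:sk}
Q_i=Z_i-U_i+\cM_i,\qquad Z_i(t)=\sup_{s\le t}\big(U_i(s)-\cM_i(s)\big).
\end{equation}
The second identity is Skorokhod's reflection formula.

The \emph{seed} is an autonomous queue with arrival rate $\varrho$ and service rate $\varrho^2$, where $\varrho$ is small and is chosen after all other coefficients. Let $\tau$ be its first arrival time. Let $\cG$ be the event that $\varrho^{-1/2}\le\tau\le\varrho^{-2}$, that the seed never empties after $\tau$, and that
\[
|\cM_i(t)|\le(t\vee\tau)^{2/3}\quad\text{for all $t$ and all other cells $i$}.
\]
By Doob's inequality on dyadic intervals, the probability that $|\cM_i(t)|>(t\vee s)^{2/3}$ for some $t$ is $O(s^{-1/3})$. Hence $\P(\cG)\to1$ as $\varrho\to0$, uniformly in $\lambda$. On $\cG$ we have $Z_{\rm seed}(t)=t\wedge\tau$.

The \emph{clock cells} are indexed by the integers modulo $3$. For an integer $r\ge10$ they are given by
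\[
U_0=t-(r+1)Z_1-\tfrac2{r+1}Z_{\rm seed},\qquad U_1=t-(r+1)Z_2-2Z_{\rm seed},\qquad U_2=t-(r+1)Z_0 .
\]
The \emph{data cells} are divided into groups $1,2,3$. Data cell $i$ has parameters $\beta_i\in\R$, $c_i\in\R_+^I$ and $v_{ik}\ge0$, where $k$ ranges over the data cells of the other two groups. If $i$ is in group $g$, then
\begin{equation}\label{eq:data}
U_i=-\tfrac14\big(Z_g-U_g+Z_{g-1}-U_{g-1}\big)+\eta(\beta_i-c_i\cdot\lambda)\,t-\sum_kr^{p(i,k)}v_{ik}Z_k .
\end{equation}
Here the subscripts $g,g-1$ refer to clock cells, and $p(i,k)\in\{1,2\}$ is $g$ minus the group of $k$, modulo $3$. We take $\eta>0$ so small that $\eta(|\beta_i|+|c_i|)\le1/20$ for all $i$, and $\eta\sum_i|c_i|\le\eps$. Then \eqref{eq:data} defines a legitimate cell, with $a_i=\frac12-\eta\beta_i$, $\gamma_i=\eta c_i$ and nonnegative weights. Put $R=r^3$.

\begin{lemma}\label{lem:clock}
If $\varrho$ is small, then on $\cG$ there are times
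\[
t_1=2\tau+O(\tau^{2/3}),\qquad t_{j+1}=rt_j+O(t_j^{2/3})
\]
with the following property. For a data cell $i$ in group $g$, set $z_i(0)=0$ and $z_i(n)=Z_i(t_{j+1}/2)/(\eta t_j)$, where $j=3(n-1)+g$. Then
\begin{equation}\label{eq:update}
z_i(n)=\max\Big\{\frac{z_i(n-1)}R,\ \beta_i-c_i\cdot\lambda-\sum_kv_{ik}z_k\Big\}+O(\tau^{-1/3}r^{-n}),
\end{equation}
where $z_k$ means $z_k(n)$ if $k$ is in a lower numbered group than $i$, and $z_k(n-1)$ otherwise. The implied constants are deterministic and independent of $\varrho,\lambda,j,n$.
\end{lemma}

\begin{proof}
Let $t_1$ be the first zero of $Q_1$ after $\tau$, and $t_{j+1}$ the first zero of the clock queue $Q_{j+1}$ after $t_j$.

Since $U_1(t)\le-t$ on $[0,\tau]$, we have $Q_1(\tau)>0$ and $Z_1\le\tau^{2/3}$ up to time $t_1$. Apply \eqref{eq:sk} to cell $0$ and then to cell $2$. For $t\le t_1$, up to errors $O((t\vee\tau)^{2/3})$, we obtain $Z_0=t-\frac2{r+1}(t\wedge\tau)$, $Z_2=0$, and
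\begin{equation}\label{eq:phase0}
Q_0=0,\qquad Q_1=2(t\wedge\tau)-t,\qquad Q_2=rt-2(t\wedge\tau).
\end{equation}
Thus $t_1=2\tau+O(\tau^{2/3})$. With $\delta_j=Q_{j+1}(t_j)-(r-1)t_j$ we get $\delta_1=O(t_1^{2/3})$.

Let $j\ge1$, and assume inductively that $|\delta_j|\le t_j$. On $[t_j,t_{j+1})$ cell $j+1$ is nonempty, so cell $j$ has no arrivals and stays empty. Hence $U_{j-1}$ has slope $-r$, and $Z_{j-1}(t)-Z_{j-1}(t_j)\le2t^{2/3}$. Also $Q_{j-1}(t_j)$ is $0$ if $j\ge2$, and $O(t_1^{2/3})$ if $j=1$. So on $[t_j,t_{j+1}]$,
\begin{equation}\label{eq:phase}
Q_j=0,\quad Q_{j-1}=r(t-t_j)+O(t^{2/3}),\quad Q_{j+1}=rt_j+\delta_j-t+O(t^{2/3}).
\end{equation}
It follows that $t_{j+1}=rt_j+\delta_j+O(t_j^{2/3})$ and $\delta_{j+1}=\delta_j+O(t_j^{2/3})$. As $t_{j+1}\ge2t_j$, summation gives $\delta_{j+1}=O(t_j^{2/3})$ uniformly in $j$. For large $\tau$ this closes the induction. In particular $t_j\asymp\tau r^j$.

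Put $V_g=Q_g+Q_{g-1}$. For a data cell $i$ in group $g$,
\begin{equation}\label{eq:potential}
U_i-\cM_i=-\tfrac14V_g+\eta(\beta_i-c_i\cdot\lambda)\,t-\sum_kr^{p(i,k)}v_{ik}Z_k+O\big((t\vee\tau)^{2/3}\big).
\end{equation}
On $[0,t_1/2]$ each $V_g$ is at least $t-O(\tau^{2/3})$, by \eqref{eq:phase0}. Hence $Z_i(t_1/2)=O(\tau^{2/3})$.

Now consider $J_j=[t_j/2,t_{j+1}/2]$. By \eqref{eq:phase0} and \eqref{eq:phase}, $Q_{j+1}(t)\ge t/2$ on $J_j$. Both $V_{j+1}$ and $V_{j+2}$ contain $Q_{j+1}$. So \eqref{eq:potential} is negative on $J_j$ for these two groups, and their $Z_k$ are constant there. For the remaining group, $V_j(t_j)=O(t_j^{2/3})$ and $V_j(t)\ge|t-t_j|-O(t_j^{2/3})$ on $J_j$. The supremum of \eqref{eq:potential} over $J_j$ is therefore its value at $t_j$, up to $O(t_j^{2/3})$. Thus
\[
Z_i(t_{j+1}/2)=\max\Big\{Z_i(t_j/2),\ \eta(\beta_i-c_i\cdot\lambda)t_j-\sum_kr^{p(i,k)}v_{ik}Z_k(t_j/2)\Big\}+O(t_j^{2/3}).
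\]
Cell $i$ was last updated in $J_{j-3}$ and cell $k$ in $J_{j-p(i,k)}$, if at all. Dividing by $\eta t_j$, and using $Z_k(t)\le t$ to bound the errors, gives \eqref{eq:update}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cells}]
\emph{Step 1: a recursion with one layer.} Let $\pi=(\lambda,\omega)$. Write the circuit of Lemma~\ref{lem:F} as $F=\phi_D\circ\dots\circ\phi_1$ with $D\ge2$ and $\phi_j(u)=[A_ju+b_j]_+$, carrying signed values as $[u]_+-[-u]_+$. Consider the simultaneous updates, started from zero,
\begin{gather*}
\hat\pi\leftarrow\pi,\qquad s^1\leftarrow1,\qquad s^j\leftarrow[s^{j-1}]_+\quad(1<j\le D),\qquad h^1\leftarrow\phi_1(h^D,\hat\pi),\\
h^j\leftarrow\phi_j(h^{j-1})\quad(1<j<D),\qquad h^D\leftarrow[A_Dh^{D-1}+b_D-G(1-s^D)\mathbf 1]_+ .
\end{gather*}
If the constant $G$ is large, then $h^D(n)=0$ for $n\le D$, and $h^D(n+D)=F(h^D(n),\pi)$ for $n\ge1$. Collect all variables in one vector $h$ and allow errors:
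\begin{equation}\label{eq:relu}
h(0)=0,\qquad h(n)=[Ah(n-1)+b+C\lambda]_++e(n),\qquad\|e(n)\|\le r^{-n}.
\end{equation}
Here $C\ge0$, and $\omega$ enters only through $b$. The two identities now hold up to $O(1/r)$ and $O(r^{-n})$ respectively, with constants independent of $r$. Fix $r$ so large that each sequence $x(m)=h^D(i+mD)$, $1\le i\le D$, satisfies \eqref{eq:pseudo}. Since $F$ is bounded, all finite or infinite solutions of \eqref{eq:relu} are bounded by one constant $H$. The first coordinate $h_*$ of $h^D$ satisfies
\begin{equation}\label{eq:hstar}
|h_*(n)-g_k(\pi)|\le2/k\qquad(Dn_k<n\le Dn_{k+1}).
\end{equation}

\emph{Step 2: programming the data cells.} Let the normalized variables of group 3 form a vector $\xi=(y,y')$, where $y$ and $y'$ have the dimension of $h$. Define $\tilde A,\tilde b,\tilde C$ by
\[
\tilde A\xi+\tilde b+\tilde C\lambda=\big(y/R+A(y-y'/R)+b+C\lambda,\ y\big),
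\]
and write $\tilde A=\tilde A^+-\tilde A^-$ with nonnegative matrices. Let $u$ and $u'$ be the variables of groups 1 and 2. For the three groups, take the second argument of the maximum in \eqref{eq:update} to be
\[
G_1\mathbf 1-\tilde A^-\xi,\qquad G_2\mathbf 1-\tilde C\lambda-\tilde A^+\xi-u,\qquad(G_2-G_1)\mathbf 1+\tilde b-u'.
\]
Choose $G_1\ge2$ and then $G_2\ge2$ so large that the first two vectors have entries at least $G_1/2$ and $G_2/2$ whenever $\|\xi\|\le2H+5$ and $\|u\|\le G_1+1$. By \eqref{eq:update}, $\|u\|\le G_1+1$ and $\|u'\|\le G_2+1$ always. So, as long as $\|\xi\|\le2H+5$, the maxima for $u$ and $u'$ are attained by their second arguments. Substituting, and putting $h=y-y'/R$, we get
\begin{equation}\label{eq:y}
y(n)\approx y(n-1)/R+[Ah(n-1)+b+C\lambda]_+,\qquad y'(n)\approx\max\{y'(n-1)/R,\ y(n-1)\}.
\end{equation}
The errors are at most $r^{-n}/10$ if $\varrho$ is small.

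Suppose that \eqref{eq:relu} holds before step $n$. Then $\|h\|\le H$ so far, and \eqref{eq:y} preserves the bounds $\|y\|\le2H+4$ and $\|y'\|\le2H+5$. Moreover $h(n-1)\ge-r^{-(n-1)}$ coordinatewise, so $\|y'(n)-y(n-1)\|\le2r^{-(n-1)}$. Hence
\[
\|e(n)\|\le r^{-n}/10+2r^{-(n-1)}/R\le r^{-n}.
\]
By induction, \eqref{eq:relu} holds for all $n$ on $\cG$.

\emph{Step 3: the output.} Let $*$ be the cell that carries the coordinate $y_*$ corresponding to $h_*$. Define the output by $U_o=t-4r^4\eta^{-1}Z_*$. Fix $\varrho$ small enough for the steps above and for $\P(\cG)\ge1-\eps$. The remaining estimates are uniform on $\cG$.

We have $y_*(n)=y_*(n-1)/R+h_*(n)+O(r^{-n})$. So by \eqref{eq:hstar}, as $k\to\infty$,
\[
y_*(n)=\frac{g_k(\pi)}{1-1/R}+o(1)\qquad(2Dn_k\le n\le Dn_{k+1}).
\]
For $t_{3n+1}/2\le t\le t_{3n+4}/2$ we have $t_{3n}\le t\le r^4t_{3n}$ and
\[
\eta t_{3n}\,y_*(n)\le Z_*(t)\le\eta t_{3n+3}\,y_*(n+1).
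\]
Also $\log t_j\sim j\log r$. Put $\underline t=\exp(n_k^2)$ and $\overline t=\exp(n_{k+1})$, with $k$ large.

If $g_k(\pi)=1$, then $Z_*(t)\ge\eta r^{-4}t/2$ on $[\underline t,\overline t]$. So $U_o-\cM_o<0$ there, and $Z_o(\overline t)\le\underline t$. If $g_k(\pi)=0$, then $Z_*(t)/t$ is uniformly small on $[\underline t,\overline t]$, so $Z_o(t)\ge3t/4$ there. Accordingly, all $N\in[\underline t^4,\overline t^{1/2}]$ are quiet in the first case and loud in the second. Since $n_{k+1}\ge2^{2^{n_k}}$, this interval contains the window with $a=\underline t^4$. If $g_k(\pi)$ is eventually $1$ or eventually $0$, the same argument applies with $\overline t=\infty$. Lemma~\ref{lem:g} now gives (a)--(d).
\end{proof}

\subsection{The module}\label{sec:module}

Given $\lambda_0\in(0,1)$, set
\[
K=\lceil10^5/\lambda_0\rceil,\quad\nu=100(K+2),\quad C_1=10\cdot3^{K+1},\quad L=4+92C_1,\quad\eps=(200C_1L)^{-2}.
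\]
Take the inhibitory system of Proposition~\ref{prop:cells} for this $\eps$. The module has the following stations, where $1/\mu_*=1/10-2/M$ and $M$ is chosen below.
\begin{center}
\begin{tabular}{l|l}
Station & Classes in decreasing priority (service rates)\\\hline
$\mathsf A$ & $4$ $(8)$,\quad $1$ $(\nu)$,\quad $0$ $(\nu)$\\
$\mathsf B$ & $2$ $(8)$,\quad $3$ $(M)$\\
$\mathsf S$ & $\ks$ $(10)$\\
$\mathsf C$ & $\kc$ $(3)$,\quad $\kd$ $(100)$\\
$\mathsf R_0$ & $\kh_0$ $(\mu_*)$,\quad $\kl_0$ $(M)$\\
$\mathsf R_j$, $1\le j\le K$ & $\kh_j$ $(30)$,\quad $\kl_j$ $(60)$,\quad $\ke_j$ $(\nu)$\\
one for each cell $i$ & cell $i$ $(\mu_i)$,\quad store $i$ (see below)
\end{tabular}
\end{center}
A job of stream $k$ enters cell $i$ with probability $\gamma_{ik}$, and otherwise enters class $0$. The two main routes are
\[
0\to\ke_1\to\dots\to\ke_K\to1\to2\to3,\qquad
\ks\to\kd\to\kh_0\to\kl_0\to\kh_1\to\dots\to\kh_K\to\kl_K\to\text{exit}.
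\]
After class $3$ a job moves to each of the classes $4$ and $\ks$ with probability $1/3$, to $\kc$ with probability $2/M$, to cell $i$ with probability $a_i/M$, and to each store with probability $\Gamma/M$. Otherwise it leaves. While store $k$ is in service, it sends jobs to cell $i$ at rate $w_{ik}$ and out of the network at rate $1$. Store $o$ also sends jobs to $\kc$ at rate $2$. The service rate of a store is the sum of these rates. Jobs leave after service in class $4$, class $\kc$ or a cell.

We call the cells and stores the \emph{controller}, and the classes $0,\ke_1,\dots,\ke_K,1$ the \emph{approach}. Choose $\Gamma$ so that the service rates of the stores sum to at most $\eps\Gamma$. While class $3$ is served, it sends expected work for the controller stations at a rate $\kappa$ that does not depend on $M$. Finally choose $M\ge(3\nu+24+\kappa)/\eps$, large enough that the routing probabilities out of class $3$ sum to at most one. The module is a priority network, and it is rational in the effective case.

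The design is as follows. Class $\kc$ is overloaded only when class $3$ and store $o$ feed it together. It then briefly interrupts the stream coming from $\ks$. Station $\mathsf R_0$ is so close to critical for this stream that the interruption makes it collect the whole stream into one batch. The batch moves slowly through $\mathsf R_1,\dots,\mathsf R_K$, and jobs in the approach cannot overtake it.

We construct the process from independent Poisson clocks, one for each type of transition. A service clock has an effect only if its class is in service. Suppose that the controller is empty at a finite stopping time $\sigma_0$. Let $\sigma\ge\sigma_0$ be the first time at which class $2$ is empty; it is finite because $8>|\lambda|$. Let $\sigma'\ge\sigma$ be the first time at which class $3$ is empty. We call $[\sigma,\sigma']$ a \emph{run}. The clocks after $\sigma$ for transitions into and out of cells drive a copy $Q^\sigma$ of the inhibitory system, independent of the past. The run is \emph{regular} if, throughout it, class $2$ is empty and the cells follow $Q^\sigma$.

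\begin{lemma}\label{lem:run}
Given the past at $\sigma_0$, the run is regular with probability at least $1-3\eps$.
\end{lemma}

\begin{proof}
Before $\sigma$ class $3$ is not served, so the stores stay empty. The cells are then $M/M/1$ queues started empty, driven by clocks that do not influence $\sigma$. They are all empty at $\sigma$ with probability at least $1-\sum_i\gamma_i\cdot\lambda\ge1-\eps$.

After $\sigma$, the clock $3\to4$ rings before the clock of class $1$ with probability at least $1-3\nu/M$. A random walk started at $1$, with up rate $M/3$ and down rate $8$, avoids $0$ with probability $1-24/M$. So with probability at least $1-\eps$, class $4$ blocks class $1$ before the latter completes a job, and keeps it blocked until $\sigma'$. Class $2$ then stays empty.

Similarly, with probability at least $1-\eps$, the service clocks of no store ever outnumber in rings its supply clock, which has rate $\Gamma$. On the three events together, every ring of a service clock of store $k$ during the run finds the store nonempty. It therefore has an effect exactly when cell $k$ is empty, as in the inhibitory system.
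\end{proof}

We use fluid limits in the standard way \cite{Dai,Bramson}. Rates and jumps are bounded, so on time intervals of length $O(N)$ every linear function of the state differs from its compensator by $o(N)$ in probability. For initial states of size $O(N)$, scale space and time by $N$. Along a subsequence, and on a suitable probability space, the queue lengths and cumulative service times then converge almost surely, uniformly on compact intervals, jointly with any finitely many other tight quantities. The limits $q_k$ and $Y_k$ are Lipschitz. They satisfy flow balance, with class $k$ emitting fluid at its service rate times $Y_k'$. When $q_k>0$, class $k$ and the classes above it use the full capacity of their station. We also use that a nonnegative Lipschitz function has derivative zero almost everywhere on its zero set. We write $Y_o$ for the service time of \emph{store} $o$.

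\subsection{Quiet scales}\label{sec:quiet}

Let $\cB$ consist of the approach, the classes $2,3,4,\ks$, and the controller. No job enters $\cB$ from another class. Define linear functions of the state $q$ by
\begin{align*}
W_{\mathsf C}&=\tfrac13q_\kc+\tfrac1{100}q_\kd,\qquad
W_{\mathsf R}=\big(\tfrac1{10}-\tfrac1M\big)(q_\kd+q_{\kh_0})+\tfrac1Mq_{\kl_0},\qquad
W_0=M(10W_{\mathsf C}+W_{\mathsf R}),\\
W_j&=\tfrac1{20}(q_\kd+q_{\kh_0}+q_{\kl_0}+\dots+q_{\kh_j})+\tfrac1{60}q_{\kl_j}\qquad(1\le j\le K).
\end{align*}
Let $W_{K+1}$ be the total expected service time that the jobs now in $\cB$ will still receive in $\cB$. Then
\[
\Phi=\sum_{j=0}^{K+1}3^{K+1-j}\,W_j
\]
is linear with strictly positive coefficients.

\begin{proposition}\label{prop:quiet}
For every $\lambda\in\Delta$ there is $N_0$ with the following property. If $N=\Phi(x)\ge N_0$ is quiet, then the stopping time $\vartheta=LN\wedge\inf\{t:\Phi(X_t)\le N/2\}$ satisfies $\E_x\Phi(X_\vartheta)\le\frac34N$.
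\end{proposition}

\begin{proof}
Otherwise there is a sequence of counterexamples with $N\to\infty$. Let $B^N(t)$ be the amount of time up to $t$ during which class $3$ and store $o$ are both in service and class $3$ holds at least $\sqrt N$ jobs. Take a fluid limit, and let $B$ be the limit of $B^N$.

\emph{Step 1: the drift.} We claim that almost everywhere on $\{\Phi(q)>0\}$,
\begin{equation}\label{eq:drift}
\Phi(q)'\le-\tfrac14+C_1MB'.
\end{equation}
Where $q_3>0$ we have $Y_3'+Y_o'\le1+B'$. Where $q_3=0$, flow balance gives $Y_3'\le8/M$. So when $W_{\mathsf C}>0$,
\[
W_{\mathsf C}'\le\tfrac23\big(1+\tfrac8M+B'\big)+\tfrac1{10}-1\le-\tfrac15+B'.
\]
Always $W_{\mathsf R}'\le1$. If $W_{\mathsf C}=0<W_{\mathsf R}$, then station $\mathsf R_0$ is busy and $W_{\mathsf R}'\le-10/M$. Thus $W_0'\le-10+10MB'$ when $W_0>0$.

For $1\le j\le K$, work enters $W_j$ at rate at most $10/20$. If $W_{j-1}=0<W_j$, then $\kh_j$ and $\kl_j$ occupy their station, and $W_j'\le-1/2$. Work enters $W_{K+1}$ at rate at most
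\[
\frac{K+2}\nu+\frac18+\frac1M+\frac1{24}+\frac1{30}+\frac\kappa M+\eps\le\frac14 .
\]
If $W_0=\dots=W_K=0<W_{K+1}$, then the classes outside $\cB$ use at most half of any station that they share with $\cB$. So $W_{K+1}'\le-1/4$.

Now let $j$ be the least index with $W_j>0$. The terms with smaller index have derivative zero, and those with larger index contribute at most $(3^{K+1-j}-1)/4$. This proves \eqref{eq:drift}.

\emph{Step 2: a bound on $B$.} Every job that enters class $3$ while the controller is empty determines a run, with $\sigma_0$ its entrance time. Call the run \emph{successful} if it is regular and $Z_o^\sigma(N^2)\le N^{1/4}$. Since $N$ is quiet, this has conditional probability at least $1-4\eps$. Call $M$ times the class $3$ service time of a job its \emph{size}. It is a standard exponential variable, independent of the past at the start of that service. We split the jobs that are in class $3$ at some time in $[0,LN]$ into three kinds.

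\emph{(i) Jobs that are present initially, or enter while the controller is nonempty.} Each class $3$ job contributes at least $1/24+1/30$ to $\Phi$, so $q_3(0)\le14$ and $MY_3(L)\le14+8L$. The initial fluid work in the controller is at most $1$, and the controller works at rate at least $1$ when it is nonempty. On the fluid scale, the time for which it is nonempty is thus at most
\[
1+\eps L+\kappa Y_3(L)\le1+10\eps L .
\]
Jobs enter class $3$ at rate at most $8$. The centered sizes of the jobs of this kind are martingale differences in the order of service. Hence their total size, divided by $N$, is in the limit at most $14+8(1+10\eps L)\le23$.

\emph{(ii) Jobs whose run is unsuccessful.} Condition on the past at each entrance time and apply the Cauchy--Schwarz inequality. The expected total size of these jobs is at most $8LN\sqrt{2\cdot4\eps}$. So we may assume that their total size, divided by $N$, converges to a variable $\chi\ge0$ with $\E\chi\le23L\sqrt\eps$.

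\emph{(iii) Jobs whose run is successful.} They are served within their runs. Each of these runs begins at the end of a busy period of class $2$, and class $2$ is empty during it. So distinct ones are disjoint. A successful run contributes at most $N^{1/4}$ to $B^N(LN)$, and nothing unless it starts with at least $\sqrt N$ jobs in class $3$. Only $O(N)$ jobs visit class $3$ by time $LN$, so $O(\sqrt N)$ runs contribute. Their total contribution is $o(N)$.

Together these give $MB(L)\le23+\chi$.

\emph{Step 3: conclusion.} If $\Phi(q)$ falls below $1/2$ on $[0,L]$, then eventually $\Phi(X_\vartheta)\le N/2$. Otherwise \eqref{eq:drift} gives
\[
\Phi(q(L))\le1-L/4+C_1(23+\chi)=C_1\chi .
\]
In both cases $\limsup\Phi(X_\vartheta)/N\le\frac12+C_1\chi$. The variables $\Phi(X_\vartheta)/N$ are uniformly integrable, as rates and jumps are bounded. So $\limsup\E\Phi(X_\vartheta)/N\le\frac12+\frac{23}{200}<\frac34$, a contradiction.
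\end{proof}

\subsection{Loud scales}\label{sec:loud}

A state is \emph{loaded} if all its jobs are in classes $2$ and $3$.

\begin{proposition}\label{prop:loud}
For every $\lambda$ with $\lambda_0\le|\lambda|\le1$ there is $N_0$ with the following property. Start in a loaded state with $N\ge N_0$ jobs, where $N$ is loud. Then, with probability at least $1/2$, the module is in a loaded state with between $256N$ and $KN$ jobs at some time in $[N,KN]$, and has not been empty before.
\end{proposition}

\begin{proof}
Consider any sequence of such initial states with $N\to\infty$, and the run determined by $\sigma_0=0$. With probability at least $1-4\eps>1/2$, this run is regular and $Q^\sigma$ lies in the event that defines loudness. Take a fluid limit jointly with $\sigma/N$ and the indicator of this event. It suffices to prove the conclusion, for large $N$, on the sample points where the limiting indicator is $1$. Let $\alpha\in[\lambda_0/2,1]$ be the arrival rate to class $0$.

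Until $\sigma$ class $3$ is not served, and the approach and the controller hold no fluid. So the run starts at a fluid time at most $1/7$, with all the fluid in class $3$. Write its amount as $3x$, so that $1\le3x\le8/7$. We now measure time from the start of the run.

\emph{Step 1: a batch forms.} The run lasts until $\theta=3x/M$ and sends an amount $x$ to each of the classes $4$ and $\ks$. So $q_4>0$ on $(0,x/8)$, and classes $0$ and $1$ are blocked during this interval. Let $t'\ge x/8$ be the supremum of the times up to which class $1$ has emitted no fluid. Class $3$ emits no fluid in $[\theta,t']$. The description in Steps 1 and 2 is valid up to $t'$, and we then check that $t'$ does not cut it short.

On $(0,\theta]$ store $o$ holds fluid, since $\Gamma$ exceeds its service rate. Loudness therefore gives $Y_o(t)\ge3t/4$ there, and so $t/2\le q_\kc(t)\le t$. After $\theta$ the inflow to $\kc$ is at most $2$. Hence $q_\kc$ reaches zero at some $\theta_1\in(\theta,2\theta]$ and stays there. Class $\kd$ is blocked until $\theta_1$, and afterwards at least a third of its station is available to it. Its cumulative input is $\min\{10t,x\}$. So its cumulative output at $t\ge\theta_1$ is at least
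\[
\min\{10t,\ x,\ \tfrac{100}3(t-\theta_1)\}.
\]
Put $u_1=\theta_1+x/\mu_*$. For $\theta_1<t<u_1$ this minimum exceeds $\mu_*(t-\theta_1)$. Indeed $\mu_*<11$, and for $t\le x/10$ the inequality $10t>\mu_*(t-\theta_1)$ follows from $20t/M\le2x/M<\theta_1$. Thus $q_{\kh_0}>0$ on $(\theta_1,u_1)$, and at time $u_1$ the whole amount $x$ is in $\kl_0$. Note that $x/10<u_1\le x/10+4x/M<x/8$.

\emph{Step 2: the batch holds back the arrivals.} Put $u_{j+1}=u_j+x/30$ and $v_j=u_j+x/20$. Class $\kh_j$ receives the batch faster than it can serve it, so it holds fluid on $(u_j,u_{j+1})$. Class $\kl_j$ then releases the batch during $(u_{j+1},v_j)$. So $\ke_j$ is blocked on $(u_j,v_j)$, and
\[
u_1<x/8<v_1,\qquad u_{j+1}<v_j<v_{j+1}.
\]
By induction on $j$, class $\ke_j$ emits no fluid before $v_j$, and holds a positive amount at time $v_j$.

Put $v=v_K$, and suppose that $t'<v$. Let $j$ be least with $t'<v_j$. Then $t'>u_j$, so by continuity $\ke_j$ remains blocked somewhat beyond $t'$. It has emitted no fluid, and hence neither has class $1$. This contradicts the definition of $t'$. So $t'\ge v$.

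We have $K/90\le v\le K/2$. The controller receives work $\kappa\theta\le2\eps$ from the run and clears it well before $v$. At time $v$ the only fluid is therefore in the approach, and its amount is $\alpha v>500$.

\emph{Step 3: the next backlog.} During $[v,v+t]$ class $3$ emits at most $8t$. So class $4$ uses at most $t/3$ time units, and $\kh_K,\kl_K$ together use at most $t/2$. Take $t$ small enough that $\ke_K$ holds fluid throughout, and let $v+s$ be the last zero of $q_1$ in $[v,v+t]$. In this interval class $1$ emits at least
\[
\nu s/2+\nu[t-s-t/3]_+\ge\nu t/3>8t .
\]
Hence $q_2>0$ immediately after $v$.

While $q_2>0$, class $3$ is blocked, and only the approach and classes $2,3$ hold fluid. If the approach holds fluid, consider its last class that does. The station of that class is fully busy, and the later classes of the approach pass on what they receive. So class $1$ emits at rate at least $\nu/2>8$. Thus $q_2$ increases until the approach empties. The approach then stays empty, and $q_2$ decreases to zero at time $8v/(8-\alpha)$. Consequently there is an interval $J\subset(v,8v/7)$ of positive length on which $q_2$ is bounded away from zero and only classes $2,3$ hold fluid.

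Return to the unscaled process during the interval corresponding to $J$. Class $3$ is not served. Consider the total expected service that jobs outside classes $2,3$ still need before they leave or enter class $2$. It starts at $o(N)$, and whenever it is positive its drift is at most $(K+2)/\nu+\eps-1\le-1/2$. So it hits zero within the interval, and at that moment the state is loaded. On the fluid scale, the total elapsed time lies in $(1,K)$ and the population lies in $(500,K)$. The total fluid has been positive throughout. This proves the proposition.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:assemble}

\emph{Necessity.} If $|\lambda|$ is small, the loads of all stations sum to less than one. The total expected remaining work then has uniformly negative drift outside $0$, and the chain is positive recurrent. If $|\lambda|$ exceeds the sum of all service rates, the population tends to infinity.

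Uniformize the chain at the rate $|\lambda|$ plus the sum of all service rates. For the resulting discrete time chain started at $0$, let $f_n(\lambda)$ be the probability of no return within $n$ steps, and $f_n^*(\lambda)$ the probability of being at $0$ after $n$ steps. These are nonnegative continuous rational functions on $\R_+^I$, and
\[
\cS=\bigcup_m\bigcap_k\Big\{\sum_{n\le k}f_n\le m\Big\},\qquad
\cT=\bigcup_m\bigcap_k\Big\{\sum_{n\le k}f_n^*\le m\Big\}.
\]
So both sets are $F_\sigma$. For a rational network the functions are uniformly computable, and the sets are effectively $F_\sigma$.

\emph{Sufficiency.} We may take $\lambda_\pm$ rational. Build the module for the sets $\cS/\lambda_+$ and $(\cT/\lambda_+)\cap\Delta$, with $\lambda_0=\lambda_-/\lambda_+$. Send each arriving job, with equal probabilities, to one of two copies of the module or to a separate single server queue of rate $1$. Then multiply all service rates by $\lambda_+/3$. Up to a change of time unit, the three parts are independent and each has the arrival vector $\lambda/\lambda_+$. To simplify notation we now take $\lambda_+=1$.

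If $|\lambda|>1$, the separate queue is transient, as required. Let $0<|\lambda|\le1$. For one module started empty, let $p_t$ be the probability of being empty at time $t$, and let $\zeta$ be the time of first return to $0$. For the whole network, the probability of being empty is at most $p_t^2$ and at least $(1-|\lambda|)p_t^2$. An irreducible chain is positive recurrent exactly when this probability has a positive limit, and transient exactly when it is integrable. Since $|\lambda|=1$ implies $\lambda\in\cT$, the following four statements complete the proof. Constants $c,C>0$ may depend on $\lambda$.

\emph{(a) If $\lambda\in\cS$, the module is positive recurrent.} All large $N$ are quiet. Apply Proposition~\ref{prop:quiet} repeatedly. The expected value of $\Phi$ shrinks by a factor $3/4$ in each round, and a round started at $x$ lasts at most $L\Phi(x)$. So the expected time to reach a fixed finite set from $x$ is at most $4L\Phi(x)$.

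\emph{(b) If $\lambda\notin\cT$, then $\int_0^\infty p_t^2\,dt=\infty$.} Let $[a,b]$ be a quiet window with $a$ large and $b=\exp(a^2)$. From a state $x$, apply Proposition~\ref{prop:quiet} repeatedly until $\Phi$ is outside $[a,b]$ at the end of a round. This takes expected time at most $4L\Phi(x)$, and it ends above $b$ with probability at most $\Phi(x)/b$. So the hitting time $H_a$ of $\{\Phi<a\}$ satisfies
\[
\E_x[H_a\wedge b]\le(4L+1)\Phi(x)\qquad\text{for all }x.
\]
No job visits a class twice, so a state with $\Phi<a$ can be emptied by $O(a)$ transitions. This happens within one time unit with probability at least $\delta=\exp(-Ca\log a)$. Let $H_0$ be the hitting time of $0$, and $f=\max_{\Phi(x)<a}\E_x[H_0\wedge b]$. The Markov property at time $1$ gives
\[
f\le1+(4L+1)(a+C)+(1-\delta)f .
\]
Hence $\E[\zeta\wedge b]\le1/|\lambda|+Ca/\delta\le b^{1/4}$ for large $a$. Lemma~\ref{lem:return}(i) applies.

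\emph{(c) If $\lambda\notin\cS$, the module is not positive recurrent.} Here $|\lambda|>\lambda_0$. Let $[a,b]$ be a loud window with $a$ large. With probability at least $e^{-Ca}$, the first $\lceil a\rceil$ jobs travel one by one to class $3$ and nothing else happens. This produces a loaded state. Applying Proposition~\ref{prop:loud} $k\ge1$ times gives
\begin{equation}\label{eq:tail}
\P(\zeta\ge256^{k-1})\ge e^{-Ca}\,2^{-k}\qquad\text{whenever }K^k\lceil a\rceil\le b .
\end{equation}
We may take $k$ of order $a^2$. Letting $a\to\infty$ shows that $\E\zeta=\infty$.

\emph{(d) If $\lambda\in\cT$, then $\int_0^\infty p_t^2\,dt<\infty$.} All large $N$ are loud, so \eqref{eq:tail} holds for one fixed $a$ and all $k$. Thus $\P(\zeta>t)\ge ct^{-1/8}$ for $t\ge1$, and Lemma~\ref{lem:return}(ii) applies.

If both sets are effectively $F_\sigma$, all data of the network are rational. \qed

\begin{remark}
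The theorem remains true if each stream must enter a single class, as in \cite{LMO}. Put an $M/M/1$ station in front of each stream, with a rate $\mu$ above the sum of all original service rates. If some $\lambda_k\ge\mu$, both networks are transient. Otherwise start the new stations in equilibrium and the rest empty. By Burke's theorem, the probability of being empty at time $t$ is the original one multiplied by $\prod_k(1-\lambda_k/\mu)$. So the recurrence type is unchanged.
\end{remark}

\subsection{Proofs of the results on tests}\label{sec:tests}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Let $m_e\in\{0,1,\dots,\infty\}$ be the number of inputs on which the $e$-th Turing machine halts, $e\ge1$. The set $\{e:m_e<\infty\}$ is $\Sigma_2^0$-complete. By the limit lemma, its indicator is therefore not the pointwise limit of a computable sequence of $0$--$1$ functions \cite{Soare}. Put $b_e=1+2^{-e}$ and $\ell_e=2^{-e-2}$. The intervals $\cL_e=[b_e-\ell_e,b_e]$ are disjoint. With $2^{-\infty}=0$, define
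\[
\cT=(2,\infty)\cup\bigcup_e\big(b_e-\ell_e2^{-m_e},\,b_e\big),\qquad\cS=\R_+\setminus\cT .
\]
The set $\cS$ is the union of $[0,2]\setminus\bigcup_e\operatorname{int}\cL_e$ and the intervals $[b_e-\ell_e,b_e-\ell_e2^{-n}]$ with $n\le m_e$. These intervals can be enumerated by an algorithm, so $\cS$ is effectively $F_\sigma$.

Let $F_{e,n,k}$ be $[b_e-\ell_e2^{-n}+1/k,\,b_e-1/k]$ if $m_e\le n$, and empty otherwise. The condition $m_e>n$ is computably enumerable, so balls exhausting the complement of $F_{e,n,k}$ can be enumerated uniformly in $e,n,k$. Since $\cT=(2,\infty)\cup\bigcup F_{e,n,k}$, this set is effectively $F_\sigma$ too. Theorem~\ref{thm:main} provides a rational network with these regions.

If $m_e=\infty$, then $\cL_e\subset\cS$. Otherwise $\cL_e\cap\cT$ has positive measure. Suppose that a consistent test exists. As it halts almost surely, the probability that it answers `unstable' on $(\cL_e,n)$ can be computed to within $1/10$ by enumerating coin sequences. Comparing the result with $1/2$ gives a computable sequence that converges to the indicator of $m_e<\infty$. This is a contradiction.
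\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:estimate}]
The probability of avoiding $0$ during $[n,2n]$ tends to $1$ for $\lambda\in\cT$. By the ergodic theorem it tends to $0$ for $\lambda\in\cS$. So the expected fraction converges to the stated limit, by dominated convergence. Hoeffding's inequality and the Borel--Cantelli lemma give almost sure convergence.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Prescribed compact regions}\label{sec:shape}

Any compact neighborhood of the origin in $\R_+^I$ is the stability region of a network that is transient everywhere else. For example, some network with one stream is positive recurrent for $\lambda\in[0,1]\cup\{10^6\}$ and transient at all other rates.

Leahu and Mandjes \cite{LM} derive openness and star-shapedness of the stability region from a stochastic monotonicity property. In \cite{LMO} the required monotonicity is said to hold for networks in which jobs are executed one at a time. By Theorem~\ref{thm:main}, no property with these consequences holds for all preemptive priority networks.

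A failure of monotonicity in the initial state can already be seen with two stations and no arrivals. Let class $a$ have priority over $b$ at one station, and $c$ over $d$ at the other. Let $b$ feed $c$, and let all other jobs leave after service. Give $a,b,c,d$ the service rates $\delta,1/\delta,\delta,1$. Start with one job in $b$ and two in $d$. As $\delta\to0$, the population at time $\delta^{-1/2}$ is $3$ with probability tending to one. If we \emph{add} a job in class $a$, it is $2$ with probability tending to one.

\subsection{Stability at the rational arrival rates}

Take $\cS=[0,1]\cup(\mathbb Q\cap(1,2))$ and $\cT=[2,\infty)$. This gives a rational network that, for $1<\lambda<2$, is positive recurrent at rational $\lambda$ and null recurrent at irrational $\lambda$. No rule based on observed sample paths, computable or not, classifies every $\lambda$ with error probability tending to zero. Indeed, the probability of any verdict based on finitely many paths of fixed length is continuous in $\lambda$. A pointwise limit of continuous functions has a point of continuity in $(1,2)$, and the indicator of $\cS$ has none.

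\subsection{A network that misleads every grid}

Let $r_1,r_2,\dots$ be a computable enumeration of the rationals in $(1,2)$, and let
\[
E=\bigcup_n\big\{\lambda\in(1,2):|\lambda-r_m|\ge2^{-m-n}\text{ for all }m\big\}.
\]
This set is effectively $F_\sigma$, has full measure in $(1,2)$, and contains no rational number. Add it to $\cT$ in the previous example. The resulting rational network is stable at every rational rate in $(1,2)$, and so at every point of a numerical grid there, yet it is transient at almost every rate in that interval. The roles of the two sets can also be exchanged.

\section{Concluding remarks}\label{sec:end}

Over the class of Markovian preemptive priority networks, stability regions have no structure beyond admissibility. By Theorem~\ref{thm:test}, a consistent test for parameter sets must therefore rest on additional information. The uniform drift conditions of \cite{MPW} are information of this kind, and so is a lower bound on the unstable fraction when null recurrence is absent.

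Our networks are large, they use random routing, and their rates satisfy exact relations. We do not know whether the characterization holds for reentrant lines or for first-in first-out service. It would also be of interest to know which regions remain possible for generic service rates, and how many stations are needed before a region can fail to be semialgebraic.

\appendix
\section{Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:F}]
\emph{Real registers.} We use four registers $a,d,z,y$ and the instructions
\begin{gather*}
\text{idle},\qquad(a,d,z)\leftarrow0,\qquad a\leftarrow0,\qquad d\leftarrow0,\qquad a\leftarrow a/2,\qquad a\leftarrow(a+1)/2,\\
d\leftarrow\max\{d,|\pi_i-a|\}\ \ (i\le I+1),\qquad d\leftarrow2d,\qquad z\leftarrow\max\{z,a-d\},\qquad y\leftarrow z .
\end{gather*}
Each is followed by clipping all registers. Each instruction is a circuit and is $2$-Lipschitz in the registers for $\|\cdot\|$. The idle instruction is $1$-Lipschitz.

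Compute $m\ge0$ such that $g_k$ is $2^m$-Lipschitz, and $p$ with $2^{m+2-p}\le1/k$. For $c$ in the grid $(2^{-p}\mathbb Z\cap[0,1))^{I+1}$, compute a dyadic number $\hat g(c)\in[0,1)$ with $0\le g_k(c)-\hat g(c)\le2^{-p}$. Then
\[
\max_c\Big[\hat g(c)-\min\{1,2^m\|\pi-c\|\}\Big]_+
\]
is at most $g_k(\pi)$. Taking the grid point nearest to $\pi$ shows that it is at least $g_k(\pi)-1/k$. Any dyadic number in $[0,1)$ can be loaded into $a$. So this maximum is evaluated by a word $w_k$ of instructions that is computable from $k$ and does not depend on $\pi$. The word begins with $(a,d,z)\leftarrow0$ and ends with its only use of $y\leftarrow z$. Let $\ell_k$ be its length.

\emph{A machine that issues the words.} A counter machine has a finite control and finitely many nonnegative integer counters, initially zero. At each step it reads its control state and which counters are zero. It then changes its state and changes each counter by at most one. Such machines can carry out any algorithm \cite{Minsky}. We let each step also issue an instruction, which is idle unless stated otherwise.

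Our machine works in stages. Stage $k$ ends at step $n_k$, and $n_0=0$. In stage $k$ the machine computes $w_k$, waits at least $\ell_k+k+2^{2^{n_{k-1}}}$ steps, and then issues the letters of $w_k$, the last one at step $n_k$. It can know $n_{k-1}$ by using two extra counters alternately as stopwatches: one counts the steps of the current stage, while the other, holding the length of the previous stage, is read and emptied. The machine never reads $\pi$.

\emph{The circuit.} The coordinates of $x$ are $y,a,d,z$, one bit for each control state, and $1-u$ for each counter, where $u=2^{-j}$ represents the value $j$. We complement the bit of the initial state, so that $x=0$ is the initial configuration. The circuit $F$ cleans each bit $s$ by $\clip(3s-1)$ and tests each counter for zero by $\clip(4u-5/2)$. These values are exactly right if the bits have error at most $1/3$ and each $u$ has relative error at most $1/8$. By taking minima of these values and their complements, $F$ obtains the exact indicator $\iota$ of each case of the transition table. Each new coordinate is then
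\[
\clip\Big(\sum_{\text{cases}}[\clip(v)+\iota-1]_+\Big),
\]
where $v$ is the value prescribed in that case. This is a constant for a bit, one of $1-u/2$, $1-u$, $1-2u$ for a counter, and the result of the issued instruction for a register.

\emph{Errors.} After $n$ steps each counter is at most $n$. Halving, doubling and clipping do not increase its relative error. Under \eqref{eq:pseudo} this error is therefore at most $\sum_{n\ge0}2^n10^{-n-1}=1/8$. By induction the machine is simulated without mistakes. The errors added to the registers from the start of $w_k$ onwards sum to at most $10^{-\ell_k-k}$. The letters of $w_k$ amplify them by at most $2^{\ell_k}$, and $y$ is not assigned again before step $n_{k+1}$. So $|y-g_k(\pi)|\le1/k+10^{-k}\le2/k$ for $n_k\le n<n_{k+1}$.
\end{proof}

\begin{lemma}\label{lem:return}
Consider an irreducible continuous time chain with bounded rates and more than one state, started at $0$. Let $\zeta$ be its first return time to $0$, and $p_t$ its probability of being at $0$ at time $t$.
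\begin{enumerate}[(i)]
\item If $\E[\zeta\wedge t]\le t^{1/4}$ for arbitrarily large $t$, then $\int_0^\infty p_t^2\,dt=\infty$.
\item If $\P(\zeta>t)\ge ct^{-1/8}$ for some $c>0$ and all $t\ge1$, then $\int_0^\infty p_t^2\,dt<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $m(t)=\E[\zeta\wedge t]$ and $U(t)=\int_0^tp_s\,ds$. The expected number of visits to $0$ that begin before $t$ lies between $t/m(t)$ and $2t/m(t)$. This is Wald's identity for the cycle lengths truncated at $t$, as in \cite{Erickson}. Hence $U(t)\le Ct/m(t)$ and $U(t+1)\ge c't/m(t)$.

For (i), the Cauchy--Schwarz inequality gives $\int_0^{t+1}p_s^2\,ds\ge U(t+1)^2/(t+1)$, which is unbounded.

For (ii), we have $U(t)\le Ct^{1/8}$ for $t\ge1$. Choose the time unit so that the chain can be uniformized at rate one, and let $u_n$ be the return probabilities of the uniformized chain. If $\Pi_t$ is Poisson with mean $t$, then
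\[
p_t=\sum_nu_n\P(\Pi_t=n),\qquad U(4t)=\sum_nu_n\P(\Pi_{4t}>n)\ge\frac12\sum_{n\le2t}u_n
\]
for large $t$. Since $\P(\Pi_t=n)\le Ct^{-1/2}$ for all $n$,
\[
p_t\le Ct^{-1/2}U(4t)+\P(\Pi_t>2t)\le C't^{-3/8}.
\]
So $\int_t^{2t}p_s^2\,ds\le C't^{-3/8}U(2t)=O(t^{-1/4})$, which is summable over dyadic $t$.
\end{proof}

\end{document}
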